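\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}_n}
\newcommand{\KK}{\mathbb{K}_n}
\newcommand{\MM}{\mathbb{M}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\vp}{\mathsf{p}}
\newcommand{\vq}{\mathsf{q}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\p}{\partial}
\newcommand{\tz}{\theta_0}
\newcommand{\tes}{\hat\theta_n}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cov}{\operatorname{cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
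\allowdisplaybreaks

\title{Exact rate of normal approximation in Gaussian quasi-likelihood
estimation of the square-root diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary square-root diffusion is sampled with step $h$ up to time $T=nh$.
Cheng, Hufnagel and Masuda showed that the Gaussian quasi-likelihood estimator of its three parameters, and its one-step versions, are asymptotically normal when the Feller index $\nu$ exceeds $5$.
We treat every $\nu>0$ and find the exact order of the approximation error.
After Studentization, the quasi-likelihood estimator and a closed-form one-step estimator are standard normal up to $C\sqrt{\Lambda/T}$, uniformly over convex sets, where $\Lambda=1+\min\{|\nu-1|^{-1},\log(1/h)\}$.
The constant is uniform in $h\le1$ and across the Feller boundary.
A matching lower bound holds at every parameter value and for every high-frequency scheme.
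Thus asymptotic normality needs no relation between $h$ and $T$ if $\nu\ne1$, and at $\nu=1$ it holds if and only if $T/\log n\to\infty$.
\end{abstract}

\noindent\emph{Keywords:} CIR process, Berry--Esseen bound, Feller condition, Gaussian quasi-likelihood, one-step estimator.

\section{Introduction}

\subsection{Objective}

Let $X$ be the square-root, or Cox--Ingersoll--Ross, diffusion \cite{CIR85}
\[
dX_t=(\alpha-\beta X_t)\,dt+\sqrt{\gamma X_t}\,dw_t,\qquad \theta=(\alpha,\beta,\gamma)\in(0,\infty)^3,
\]
where $w$ is a standard Wiener process. We observe $X$ at the times $t_j=jh$, $0\le j\le n$, and put $T=nh$.
The true parameter is $\tz=(\alpha_0,\beta_0,\gamma_0)$, and $\nu=2\alpha_0/\gamma_0$ is its Feller index. The process reaches zero exactly when $\nu<1$.
A \emph{high-frequency scheme} is a sequence $h=h_n\to0$ with $T\to\infty$.
We ask how far the estimators derived from the Gaussian quasi-likelihood function (GQLF) are from being normal. For a random vector $S$ in $\R^3$ we measure this by
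\[
\dd(S):=\sup_{A\subset\R^3\ \text{convex, Borel}}\big|\pr(S\in A)-N_3(0,I_3)(A)\big|.
\]

Earlier work on this model can be grouped by the type of observation.
\begin{itemize}
\item For a \emph{continuous} record, maximum likelihood is studied in \cite{Ove98,BK13}. A weighted least-squares method that allows $X$ to reach zero is given in \cite{dRdC}.
\item For a \emph{fixed step}, explicit estimators and local asymptotic normality (LAN) go back to \cite{OR97}. LAN without the Feller condition is in \cite{AP26}.
\item At \emph{high frequency}, LAN for the drift was proved in \cite{BKT20} for $\nu>(11+\sqrt{89})/2$, and by Ning \cite{Ning26} for all $\nu>1$. Discretized drift estimators are shown to be asymptotically normal in \cite{CDMR24,PR25} for schemes with $nh^2\to0$.
\end{itemize}
The closest work is that of Cheng, Hufnagel and Masuda \cite{CHM}. For $\nu>5$ and any high-frequency scheme, they prove that the Gaussian quasi-maximum likelihood estimator (GQMLE) and two explicit one-step estimators are asymptotically normal at rate $(\sqrt T,\sqrt T,\sqrt n)$. We know of no error bound for this approximation.
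Berry--Esseen theorems exist for $M$-estimators of Markov chains \cite{FHL12,HLP12}, but they assume uniform ergodicity constants and uniform moment bounds. Here the spectral gap vanishes with $h$, the score is singular at zero, and the coordinates converge at up to three different rates.

Put
\[
L:=\log(1/h),\qquad \Lambda:=1+\min\{|\nu-1|^{-1},L\}.
\]
Let $S_n$ be the Studentized GQMLE, or the Studentized version of a closed-form one-step estimator defined below. We prove that
\[
\dd(S_n)\le C\sqrt{\Lambda/T}
\]
for all $n$ and all $h\le1$, uniformly over compact parameter sets and with no condition on $\nu$ (Theorem \ref{thm:main}).
For each $\tz$ and each high-frequency scheme, $\min\{1,\sqrt{\Lambda/T}\}$ is the exact order of $\dd(S_n)$ (Theorem \ref{thm:lower}).
With the estimators and the normalization of \cite{CHM} left unchanged, we extend their theorem to $\nu>1$, the whole range in which their information matrix is finite, and we add an error bound.

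The inverse moments used in \cite{CHM} are replaced by an occupation estimate: over a time window of length $\Lambda$, every $L^p$ norm of $\sum_jh/(X_{t_j}+h)$ is comparable with its mean. The sample therefore behaves like $T/\Lambda$ weakly dependent blocks with moments of all orders.

\medskip

The remainder of this section prepares the probabilistic tools. Section \ref{sec:gql} expands the estimators and proves the upper bounds. Section \ref{sec:sharp} proves the lower bound.

\subsection{Preliminaries}

The parameter space $\Theta$ is a bounded open set with closure in $(0,\infty)^3$, and $\tz$ ranges over a compact set $\Theta_0\subset\Theta$.
Suprema in $\theta$ are taken over a fixed compact box in $(0,\infty)^3$ that contains $\overline\Theta$. We always assume $0<h\le1$.
Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$, $h$ or $\tz\in\Theta_0$.
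As in \cite{CHM}, $X$ is stationary. Its marginal law $\pi$ is the gamma law with shape $\nu$ and rate $2\beta_0/\gamma_0$.

We use two classical facts. First, under $\theta$,
\begin{equation}\label{eq:laplace}
\E_xe^{-\lambda X_s}=(1+c_s\lambda)^{-2\alpha/\gamma}\exp\Big(-\frac{\lambda e^{-\beta s}x}{1+c_s\lambda}\Big),
\qquad c_s:=\frac{\gamma(1-e^{-\beta s})}{2\beta}.
\end{equation}
Second, the transition operator $P_s$ under $\tz$ is self-adjoint on $L^2(\pi)$, with a basis of Laguerre eigenfunctions and eigenvalues $e^{-k\beta_0s}$, $k\ge0$ \cite[Section 2.7]{BGL}. By interpolation,
\begin{equation}\label{eq:gap}
\|P_sf-\pi f\|_2\le e^{-\beta_0s}\|f-\pi f\|_2,\qquad \|P_sf-\pi f\|_p\le2e^{-c(p)s}\|f\|_p\quad(1<p<\infty).
\end{equation}

Let $\psi(y)=(1-e^{-y})/y$ and $(a,b):=(\alpha,\beta)\psi(\beta h)$. By \eqref{eq:laplace}, the mean, the variance and the standardized cumulants of $X_h$ given $X_0=x$ are
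\begin{equation}\label{eq:cum}
\mu=x+h(a-bx),\qquad \sigma^2=c_h(2e^{-\beta h}x+ah),\qquad
\kappa_k=\frac{(k-1)!\,c_h^{k-1}(ke^{-\beta h}x+ah)}{\sigma^k}.
\end{equation}
These are functions of $(x,\theta)$. A subscript $j-1$ on such a function means evaluation at $x=X_{t_{j-1}}$.

The precision with which $\alpha$ is estimated is governed by $J:=\int(x+h)^{-1}\pi(dx)$. Splitting this integral at $h$ and $1$, we find
\begin{equation}\label{eq:J}
J\asymp1+\int_1^{1/h}v^{-\nu}dv,\qquad \Lambda\lesssim J\le1/h,\qquad J\asymp\Lambda\ \text{ if }\nu\ge1.
\end{equation}
The comparisons with $\Lambda$ use $\int_1^{1/h}v^{-1-|\nu-1|}dv\asymp\min\{|\nu-1|^{-1},L\}$.

\begin{lemma}\label{lem:occ}
If $mh\ge\Lambda$, then for every $p\ge1$,
\[
\Big\|\sum_{j=0}^{m-1}\frac h{X_{t_j}+h}\Big\|_p\le C_p\,mhJ.
\]
\end{lemma}

\begin{proof}
We use a weighted form of the moment argument of Kac and Khasminskii; see \cite{FP99}.
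Let $\eta=(\nu-1)/2$ if $(\nu-1)L>1$, and $\eta=0$ otherwise. Put
\[
f(x)=(x+h)^{-1},\qquad V=1+f^\eta,\qquad \varphi(R)=1+\int_1^Rv^{\eta-\nu}dv.
\]
Then $\varphi(1/h)\lesssim J$. This is \eqref{eq:J} if $\eta=0$, and follows from $\varphi\le1+1/\eta\le2\Lambda$ if $\eta>0$.

Let $h\le s\le1$, so that $c_s\asymp s$. Write $f^{1+\eta}(x)=\Gamma(1+\eta)^{-1}\int_0^\infty\lambda^\eta e^{-\lambda(x+h)}d\lambda$, apply \eqref{eq:laplace}, and split at $\lambda=1/s$:
\[
P_sf^{1+\eta}(x)\lesssim\int_0^{1/s}\lambda^\eta e^{-c\lambda x}d\lambda
+\frac{e^{-cx/s}}{s^{1+\eta}}\int_1^\infty v^{\eta-\nu}e^{-vh/s}dv
\lesssim\frac{\varphi(s/h)}{(x+s)^{1+\eta}}.
\]
In the last step we used $\int_R^\infty v^{\eta-\nu}e^{-v/R}dv\le R^{1+\eta-\nu}\lesssim\varphi(R)$.
The case $s=1$ and the semigroup property give $P_sf^{1+\eta}\lesssim J$ for all $s\ge1$, and $\pi f^{1+\eta}\lesssim J$. We also have
\[
h\sum_{1\le j\le1/h}\frac{\varphi(j)}{(x+jh)^{1+\eta}}\lesssim\Lambda JV(x),
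\]
as is seen in three cases.
\begin{itemize}
\item If $(\nu-1)L>1$, the left side is $\lesssim J(1+1/\eta)(x+h)^{-\eta}$.
\item If $|\nu-1|L\le1$, it is $\lesssim J\sum_{j\le1/h}j^{-1}\le J(1+L)=J\Lambda$.
\item If $(1-\nu)L>1$, then $\varphi(j)\le j^{1-\nu}/(1-\nu)$, so it is at most $h^{\nu-1}/(1-\nu)^2$. In this case $J\asymp h^{\nu-1}/(1-\nu)$ and $\Lambda\ge1/(1-\nu)$.
\end{itemize}
Define $\mathcal Kg=h\sum_{0\le j<m}P_{jh}(fg)$. Since $hf\le1$, $fV\le1+2f^{1+\eta}$ and $\Lambda\le mh$, the estimates above give $\mathcal KV\le CmhJ\,V$ and $\pi(fV)\lesssim J$.
For an integer $p$, the Markov property and $V\ge1$ bound the $p$th moment of the sum by
\[
p!\sum_{0\le j_1\le\dots\le j_p<m}\E\prod_{l=1}^phf(X_{t_{j_l}})\le p!\,mh\,\pi(f\mathcal K^{p-1}V)\le p!\,(CmhJ)^p.\qedhere
\]
\end{proof}

\subsection{Normal approximation from a stochastic expansion}

Fix a block duration $\ell\ge\Lambda$, and put $m=\lceil\ell/h\rceil$ and $N=n/m\asymp T/\ell$. We take $\ell=\Lambda$ unless stated otherwise. Our upper bounds are trivial for bounded $N$, so in proving them we assume that $N$ is large.

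A \emph{normalized sum} is a centered random vector $Z=\sum_{j=1}^n\zeta_j$ of fixed dimension, with $\zeta_j=\zeta(X_{t_{j-1}},X_{t_j})$, such that
\[
\max_{k\le m}\|\zeta_1+\dots+\zeta_k\|_p\le C_pN^{-1/2}\qquad\text{for all }p.
\]
The function $\zeta$ may depend on $(n,h,\tz)$. If the $\zeta_j$ are martingale differences, $Z$ is a \emph{normalized martingale}.
Let $Y_l=\sqrt N\sum_{(l-1)m<j\le lm}\zeta_j$ and $\sP=P_{mh}$. By \eqref{eq:gap}, the operator $\mathcal Rg=\sum_{k\ge0}(\sP^kg-\pi g)$ is uniformly bounded on $L^p(\pi)$ for each $1<p<\infty$.
With $g=\mathcal R(x\mapsto\E_xY_1)$, the variables $Y_l+g(X_{lmh})-g(X_{(l-1)mh})$ are martingale differences. Burkholder's inequality therefore gives
\[
\|Y_1+\dots+Y_k\|_p\le C_p\sqrt k,\qquad \|Z\|_p\le C_p.
\]
Extending $X$ to negative times, we let $Z^\circ$ be a centered Gaussian vector with the long-run covariance
\[
\Omega=\sum_{l\in\mathbb Z}\E[Y_0Y_l^\top]=n\sum_{j\in\mathbb Z}\E[\zeta_0\zeta_j^\top].
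\]

An event is \emph{very likely} if its complement has probability at most $C_kN^{-k}$ for every $k$. We write $U=O^*(y)$ if $\{|U|\le yN^\delta\}$ is very likely for every $\delta>0$. Statistics need only be defined on a very likely event. We use two classes of them.
\begin{itemize}
\item $A\in\cA$ if $A=A_0+N^{-1/2}Z+O^*(N^{-1})$, where the \emph{leading term} $A_0$ is non-random and bounded, and $Z$ is a normalized sum.
\item $S\in\cB$ if $S=W+N^{-1/2}Q(Z)+O^*(N^{-1})$, where the \emph{linear part} $W$ is a normalized martingale, $Z$ is a normalized sum, and $Q$ is a vector of quadratic forms with bounded non-random coefficients.
\end{itemize}
By Taylor's formula, $\cA$ is stable under maps that are uniformly $C^2$ near the leading term. Examples are the inverse, the square root and the Cholesky factor of a symmetric matrix whose leading term is uniformly positive definite.
The product of $A\in\cA$ and $S\in\cB$ is in $\cB$, with linear part $A_0W$. Finally, $N^{-1/2}\cB\subset\cA$, with leading term zero.

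The next lemma combines three known ideas: the Fourier operators of Nagaev and Guivarc'h (see \cite{FHL12}), the expansion of smooth statistics \cite{BG78}, and the splitting device of \cite{CJ78}. We give a full proof because uniformity in $h$ is essential here.

\begin{lemma}\label{lem:BE}
Let $S\in\cB$ take values in $\R^3$, and suppose that its linear part has covariance $I_3$. Then
\[
c\,|\E Q(Z^\circ)|\,N^{-1/2}-CN^{-3/4}\le\dd(S)\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
The $y$-neighborhood of the boundary of a convex set has standard Gaussian measure at most $Cy$ \cite[Corollary 3.2]{BR}. Deleting the remainder thus changes $\dd(S)$ by $O(N^{-3/4})$, and we assume $S=W+N^{-1/2}Q(Z)$.
We let $W$ be the first three coordinates of $Z$, and embed $\R^3$ accordingly. Define
\[
\sP_\xi g(x)=\E_x[e^{\ii\xi\cdot Y_1}g(X_{mh})],
\]
a contraction on each $L^p(\pi)$. With $\delta=1/100$, we claim the following for some $\epsilon>0$.
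\begin{description}
\item[{\rm(NA1)}] There is a cubic form $\Upsilon$ with bounded coefficients such that, for $t\in\R^3$,
\[
\E e^{\ii t\cdot S}=e^{-|t|^2/2}\big\{1+N^{-1/2}\big(\ii t\cdot\E Q(Z^\circ)+\Upsilon(t)\big)\big\}+O\big(N^{-3/4}(1+|t|)^7\big).
\]
\item[{\rm(NA2)}] $\|\sP_\xi^k\|_{L^2\to L^2}\le Ce^{-ck|\xi|^2}$ for $k\ge1$ and $\xi\in\R^3$ with $|\xi|\le\epsilon$.
\item[{\rm(NA3)}] $|\E e^{\ii t\cdot S}|\le CN^{-3}$ for $N^\delta\le|t|\le\epsilon\sqrt N$.
\end{description}

\emph{Proof of} (NA1). For now $\xi$ and $t$ have the dimension of $Z$, and $|\xi|\le1$.
Let $A_jg=\E_x[(\ii\xi\cdot Y_1)^jg(X_{mh})]/j!$, so that $\|A_jg\|_p\le C_p|\xi|^j\|g\|_{2p}$. Starting from $v_0=1$, define for $k=1,2,3$
\[
\lambda_k=\sum_{j=1}^k\pi A_jv_{k-j},\qquad v_k=\mathcal R\sum_{j=1}^k(A_j-\lambda_j)v_{k-j}.
\]
Then $\pi v_k=0$ and $\|v_k\|_p\le C_p|\xi|^k$. Moreover $\lambda_1=0$, $\lambda_2=-\xi^\top\Omega\xi/2$, and $\lambda_3=\lambda_3(\xi)$ is a purely imaginary cubic form.
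For $v=v_0+\dots+v_3$, the terms of degree at most three in $\sP_\xi v-e^{\lambda_2+\lambda_3}v$ cancel, so its $L^1$ norm is $O(|\xi|^4)$. As $|e^{\lambda_2+\lambda_3}|\le1$, telescoping gives
\[
\pi\sP_\xi^kv=e^{k(\lambda_2+\lambda_3)}+O(k|\xi|^4).
\]
Next, the identity $\sP_\xi^k-\sP^k=\sum_{j<k}\sP_\xi^{k-1-j}(\sP_\xi-\sP)\sP^j$, the bound $\|(\sP_\xi-\sP)f\|_1\lesssim|\xi|\|f\|_2$ and \eqref{eq:gap} give
\[
|\pi\sP_\xi^kf|\le|\pi f|+C|\xi|\|f\|_2.
\]
Take $\xi=t/\sqrt N$ and $k=\lfloor N\rfloor$. Then $\E e^{\ii t\cdot Z}=\pi\sP_\xi^kg$, where $g$ is the conditional characteristic function of the last, incomplete block. We have $\|g-v\|_2\lesssim|\xi|$ and $|\pi(g-v)|\lesssim|\xi|^2$. Hence
\begin{equation}\label{eq:cf}
\E e^{\ii t\cdot Z}=e^{-t^\top\Omega t/2}\{1+N^{-1/2}\lambda_3(t)\}+O\big(N^{-1}(1+|t|)^6\big),
\end{equation}
and this is trivially true for $|t|>\sqrt N$ as well.

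The function $\E e^{\ii t\cdot Z}-\E e^{\ii t\cdot Z^\circ}$ is thus $O(N^{-1/2}(1+|t|)^6)$, and its fourth derivatives are bounded. Central differences with step $N^{-1/8}$ show that its second derivatives are $O(N^{-1/4}(1+|t|)^6)$. For $t\in\R^3$ this means
\[
\E[Q(Z)e^{\ii t\cdot W}]=e^{-|t|^2/2}\{\E Q(Z^\circ)-Q(\Omega t)\}+O\big(N^{-1/4}(1+|t|)^6\big).
\]
Insert this and \eqref{eq:cf} into $\E e^{\ii t\cdot S}=\E[(1+\ii N^{-1/2}t\cdot Q(Z))e^{\ii t\cdot W}]+O(|t|^2/N)$ to get (NA1).

\medskip
\emph{Proof of} (NA2). It suffices to find one fixed $k$ such that $\|\sP_\xi^k\|^2\le1-|\xi|^2$ for $0<|\xi|\le\epsilon$.
Suppose instead that $\|f_k\|_2=1$, $f_{j-1}=\sP_\xi f_j$ and $\|f_0\|_2^2>1-|\xi|^2$. The constants below do not depend on $k$.

Put $\Xi_j=\xi\cdot(Y_1+\dots+Y_j)$. The sequence $e^{\ii\Xi_j}f_j(X_{jmh})$, $0\le j\le k$, is a martingale, so any two of its terms differ by at most $|\xi|$ in $L^2$. By H\"older's inequality,
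\[
\|f_{j-1}(X_{(j-1)mh})-f_j(X_{jmh})\|_{4/3}\le C|\xi|.
\]
Condition on either endpoint and use reversibility. This bounds $f_{j-1}-\sP f_j$ and $f_j-\sP f_{j-1}$, and hence $(I-\sP^2)f_j$, by $C|\xi|$ in $L^{4/3}$. By \eqref{eq:gap},
$\|f_j-\pi f_j\|_{4/3}\le C|\xi|$ for $0\le j\le k$. Furthermore,
\[
1-|\xi|^2\le\|\sP|f_k|\|_2^2\le\|f_k\|_1^2+e^{-2\beta_0}(1-\|f_k\|_1^2).
\]
So $\|f_k\|_1^2\ge1-C|\xi|^2$, and $|\pi f_k|\ge1/2$ if $\epsilon$ is small. Comparing the first and last terms of the martingale, we get $\|e^{\ii\Xi_k}-\pi f_0/\pi f_k\|_{4/3}\le C|\xi|$.
Since $\E\Xi_k=0$, $\E\Xi_k^2=k|\xi|^2$ and $\|\Xi_k\|_4\le C\sqrt k|\xi|$, it follows that
\[
k|\xi|^2-Ck^{3/2}|\xi|^3\le|\E[\Xi_ke^{\ii\Xi_k}]|\le C\sqrt k\,|\xi|^2.
\]
This is impossible if we choose $k$ large and then $\epsilon$ small.

\medskip
\emph{Proof of} (NA3). Let $k=6/\delta$ and $M=\lfloor N^{1-\delta}\rfloor$. Divide the first $kM$ blocks into $k$ consecutive groups of $M$ blocks, and write $Z=Z^{(1)}+\dots+Z^{(k)}+Z'$ accordingly. Then $\|Z^{(l)}\|_p\le C_pN^{-\delta/2}$.
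The derivatives of order $j$ of $\chi(y)=\exp(\ii N^{-1/2}t\cdot Q(y))$ are bounded by $C_j(1+|y|)^j$. Replace $\chi(Z)$ by its Taylor polynomial of degree $k-1$ at $Z'$; the error is $O(N^{-3})$ in $L^1$.

Each monomial in $Z^{(1)},\dots,Z^{(k)}$ omits some $Z^{(l)}$. Its contribution to $\E[\chi(Z)e^{\ii t\cdot W}]$ has the form $\E[Fe^{\ii t\cdot Z^{(l)}}F']$, where $F$ depends on the path before group $l$, $F'$ depends on the path after it, and both are bounded in $L^2$.
By the Markov property and (NA2), its modulus is at most $\|F\|_2\|F'\|_2\|\sP^M_{t/\sqrt N}\|\le Ce^{-cN^\delta}$.

\medskip
\emph{Conclusion.} Let $U$ be an independent vector with a Schwartz density whose Fourier transform is supported in the unit ball, and let $U_N=U/(\epsilon\sqrt N)$. Let $W^\circ\sim N_3(0,I_3)$.
By Fourier inversion, (NA1) and (NA3), the densities of $S+U_N$ and $W^\circ+U_N$ differ by a function of $L^1$ norm $O(N^{-1/2})$ plus a function of supremum norm $O(N^{-3/4+10\delta})$.
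Both laws give mass $O(N^{-1})$ to the complement of the ball of radius $N^\delta$. As $13\delta<1/4$, their total variation distance is $O(N^{-1/2})$.

Choose $y=O(N^{-1/2})$ with $\pr(|U_N|<y)\ge3/4$. Test the two smoothed laws on the outer and inner $y$-parallel sets of a convex set, conditioning on $U_N$. This gives $\frac34\dd(S)-\frac14\dd(S)\le Cy+CN^{-1/2}$, which is the upper bound.

For the lower bound, fix $\phi\in C_c^\infty(\R)$ with $\int\phi(t)te^{-t^2/2}dt=1$ and $\int\phi(t)t^3e^{-t^2/2}dt=0$, and let $f(x)=\int e^{\ii tx}\phi(t)dt$. By (NA1), for each coordinate $i$,
\[
\E f(S_i)-\E f(W_i^\circ)=\ii N^{-1/2}\E Q_i(Z^\circ)+O(N^{-3/4}).
\]
The left side has modulus at most $\|f'\|_{L^1}\dd(S)$.
\end{proof}

\section{Gaussian quasi-likelihood}\label{sec:gql}

Up to an additive constant, the GQLF of \cite{CHM} is
\[
\HH(\theta)=-\frac12\sum_{j=1}^n\Big\{\log\sigma^2_{j-1}(\theta)+\frac{(X_{t_j}-\mu_{j-1}(\theta))^2}{\sigma^2_{j-1}(\theta)}\Big\}.
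\]
The GQMLE $\tes$ is any measurable maximizer of $\HH$ over $\overline\Theta$. The normalization in \cite{CHM} uses
\[
\bar D=\diag(\sqrt T,\sqrt T,\sqrt n),\qquad
\cI(\theta)=\frac1\gamma\begin{pmatrix}\frac{2\beta}{2\alpha-\gamma}&-1&0\\-1&\frac\alpha\beta&0\\0&0&\frac1{2\gamma}\end{pmatrix},
\]
which requires $2\alpha>\gamma$. To cover all parameters we use the sandwich covariance. With $\vp=\p_\theta\mu/\sigma$ and $\vq=\p_\theta\sigma/\sigma$, set
\[
G_n(\theta)=\sum_{j=1}^n(\vp\vp^\top+2\vq\vq^\top)_{j-1},\qquad
\Sigma_n(\theta)=G_n(\theta)+\sum_{j=1}^n\big(\kappa_3(\vp\vq^\top+\vq\vp^\top)+\kappa_4\vq\vq^\top\big)_{j-1}.
\]
Both matrices are explicit by \eqref{eq:cum}. Let $R_n(\theta)$ be the lower triangular Cholesky factor of $G_n^{-1}\Sigma_nG_n^{-1}$. The Studentized version of an estimator $\theta^*$ is
\[
S_n(\theta^*):=R_n(\theta^*)^{-1}(\theta^*-\tz).
\]

Section \ref{sec:init} defines two closed-form initial estimators: the estimator $\tilde\theta^{\rm U}$ used in \cite{CHM}, and a weighted variant $\tilde\theta^{\rm W}$. From them we form the following.
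\begin{itemize}
\item The Newton--Raphson estimators
\[
\tes^{\rm U}=\tilde\theta^{\rm U}-\{\p_\theta^2\HH(\tilde\theta^{\rm U})\}^{-1}\p_\theta\HH(\tilde\theta^{\rm U}),\qquad
\tes^{\rm W}=\tilde\theta^{\rm W}-\{\p_\theta^2\HH(\tilde\theta^{\rm W})\}^{-1}\p_\theta\HH(\tilde\theta^{\rm W}).
\]
\item The scoring estimator
\[
\tes^{\rm S}=\tilde\theta^{\rm U}+\bar D^{-1}\cI(\tilde\theta^{\rm U})^{-1}\bar D^{-1}\p_\theta\HH(\tilde\theta^{\rm U}).
\]
\end{itemize}
Thus $\tes^{\rm U}$ and $\tes^{\rm S}$ are the two one-step estimators of \cite{CHM}. A statistic is given an arbitrary value when its formula is undefined.

In the proofs we write $\p_1,\p_2,\p_3$ for $\p_\alpha,\p_\beta,\p_\gamma$, and use
\begin{gather*}
D=\diag(D_1,D_2,D_3):=\diag(\sqrt{TJ},\sqrt T,\sqrt n),\qquad \Delta:=D^{-1}\p_\theta\HH(\tz),\\
\cI_n(\theta):=-D^{-1}\p_\theta^2\HH(\theta)D^{-1},\qquad \bar\cI_n(\theta):=\int_0^1\cI_n(\tz+s(\theta-\tz))\,ds.
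\end{gather*}
Note that $D_i\gtrsim\sqrt N$ and $hD_1\le D_2$. Let
\[
\varepsilon_j=\frac{X_{t_j}-\mu_{j-1}(\tz)}{\sigma_{j-1}(\tz)},\qquad r=\frac{\sigma^2(x,\tz)}{\sigma^2(x,\theta)},\qquad d=\frac{\mu(x,\theta)-\mu(x,\tz)}{\sigma(x,\tz)}.
\]
Then $\HH(\theta)-\HH(\tz)=\MM(\theta)-\KK(\theta)$, where
\begin{equation}\label{eq:MK}
\MM=\sum_{j=1}^n\Big\{(rd)_{j-1}\varepsilon_j-\frac{r_{j-1}-1}2(\varepsilon_j^2-1)\Big\},\qquad
\KK=\sum_{j=1}^nK_{j-1},\quad K=\frac{r-1-\log r+rd^2}2.
\end{equation}
In particular, $\p_\theta\HH(\tz)=\sum_j\{\vp_{j-1}\varepsilon_j+\vq_{j-1}(\varepsilon_j^2-1)\}$, and
\[
G:=\E\cI_n(\tz)=D^{-1}\E G_n(\tz)D^{-1},\qquad \Sigma:=\cov(\Delta)=D^{-1}\E\Sigma_n(\tz)D^{-1}.
\]

To bound derivatives, put $z=(z_1,z_2)^\top=(1,-x)^\top$ and
\[
u_1=\sqrt{\frac h{x+h}},\quad u_2=\sqrt{h(x+h)},\qquad \omega_1=u_1^2+h,\quad \omega_2=h(1+x)^3,\quad \omega_3=1+x.
\]
We have $u_1u_2=h$, $u_1|z_i|\le u_i$ and $u_1(u_1+u_2)=\omega_1\le2$.
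Write $f=\cO(\omega)$ if $\sup_\theta|\p_\theta^kf(x,\theta)|\le C_k\omega(x)$ for every $k\ge0$. A \emph{field with envelope $\omega$} is a random function
\[
F(\theta)=\sum_{j=1}^n\big\{f_{j-1}(\theta)+g_{j-1}(\theta)\cdot(\varepsilon_j,\varepsilon_j^2-1)\big\},\qquad f=\cO(\omega),\quad g=\cO(\sqrt\omega).
\]
It is a \emph{martingale field} if $f=0$. Derivatives of a field are fields with the same envelope. Finally, for $i,k\le2$ let
\[
B_{ik}=\frac1{D_iD_k}\sum_{j=1}^n(u_1^2z_iz_k)_{j-1},\qquad
\Delta_i'=\frac1{\gamma_0D_i}\sum_{j=1}^n\frac{(z_i)_{j-1}}{X_{t_{j-1}}+h}\big(X_{t_j}-\mu_{j-1}(\tz)\big).
\]

\begin{lemma}\label{lem:struct}
The conditional moments of $\varepsilon_j$ given $X_{t_{j-1}}$ are bounded for each order. Let $F$ be any of the matrices $-\p_\theta^2\HH$, $G_n$, $\Sigma_n$.
\begin{enumerate}
\item For $i,k\le3$, the functions $\p_i\HH$ and $\p_i\MM$ are fields with envelope $\omega_i$, and $F_{ik}$ is a field with envelope $\omega_i\wedge\omega_k$.
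\item For $i,k\le2$, the difference $F_{ik}-\gamma^{-1}D_iD_kB_{ik}$ is a field with envelope $u_iu_k\omega_1$, and $D_i(\Delta_i-\Delta_i')$ is a martingale field with envelope $u_i^2\omega_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i,k\le2$. By \eqref{eq:cum},
\[
\sigma^2/u_2^2=\gamma\psi(\beta h)\big\{e^{-\beta h}(1-u_1^2)+\tfrac12\alpha u_1^2\psi(\beta h)\big\}=\gamma+\cO(\omega_1).
\]
This function is bounded above and away from zero. It depends on $\alpha$ only through $\alpha u_1^2$, and on $\beta$ only through $\beta h=\beta u_1u_2$. Therefore
\begin{equation}\label{eq:r}
r^{\pm1}=\cO(1),\qquad \p_ir=\cO(u_1u_i),\qquad \p_i\p_kr=\cO(u_1^2u_iu_k),\qquad \vq_i=\cO(u_1u_i).
\end{equation}
Also $\kappa_l=\cO(u_1^{l-2})$ for $l\ge2$, which bounds the moments of $\varepsilon_j$.
From $\p_1\mu=h\psi(\beta h)$ and $\p_2\mu=\alpha h^2\psi'(\beta h)-he^{-\beta h}x$ we obtain
\[
\vp_i=\gamma^{-1/2}u_1z_i+\cO(u_i\omega_1),\qquad d=\cO(u_1+u_2),\qquad \p_id=\cO(u_i),\qquad \p_i\p_kd=\cO(u_1u_iu_k).
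\]
Moreover $\vp_3=\p_3d=0$ and $\vq_3=1/(2\gamma)$. The claims about $G_n$, $\Sigma_n$ and $\Delta_i-\Delta_i'$ follow by multiplying these bounds.

For \eqref{eq:MK}, Leibniz's rule and the identity $r\,\p_id\,\p_kd=\vp_i\vp_k$ give
\begin{align*}
\p_iK&=\cO(u_i^2+h),&\p_3K&=\cO(1+u_2^2),&\p_i\p_kK&=\vp_i\vp_k+\cO(u_iu_k\omega_1),\\
\p_i(rd)&=\cO(u_i),&\p_3(rd)&=\cO(1+u_2),&\p_i\p_k(rd)&=\cO(u_1u_iu_k).
\end{align*}
Since $(u_1u_iu_k)^2\le2u_iu_k\omega_1$, these bounds and \eqref{eq:r} prove the claims about $\HH$ and $\MM$.
\end{proof}

\begin{lemma}\label{lem:field}
Let $F$ be a field with envelope $\omega_i$.
\begin{enumerate}
\item We have $\sup_\theta|F|=O^*(D_i^2)$. If $F$ is a martingale field, then $\sup_\theta|F|=O^*(D_i)$, and $F(\tz)/D_i$ is a normalized martingale.
\item If $\theta^*\in\cA$ has leading term $\tz$, then $D_i^{-2}F(\theta^*)\in\cA$, with leading term $D_i^{-2}\E F(\tz)$. The same is true for the average of $F(\tz+s(\theta^*-\tz))$ under any fixed probability measure on $s\in[0,1]$.
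\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:block}
\Big\|\sum_{j=1}^m(\omega_i)_{j-1}\Big\|_p\le C_pD_i^2/N,
\end{equation}
by Lemma \ref{lem:occ} for $i=1$ and by Minkowski's inequality for $i=2,3$. Summing over blocks gives the bound $C_pD_i^2$ for the sum up to $n$.
For $p\ge2$, the Burkholder--Rosenthal inequality bounds the $L^p$ norm of the martingale part of $F(\theta)$, over any range of $j$, by $C_p\|\sum_j(\omega_i)_{j-1}\|_{p/2}^{1/2}$. Here we used $\sum\omega_i^{p/2}\le(\sum\omega_i)^{p/2}$.
The same bounds hold for $\p_\theta F$. Sobolev's inequality with $p>3$, used as in \cite{Yos11}, now gives part 1.

These bounds and $D_i\gtrsim\sqrt N$ also show that $\sqrt ND_i^{-2}(F(\tz)-\E F(\tz))$ is a normalized sum, and likewise for $\p_\theta F$. Taylor's formula and part 1 give
\[
D_i^{-2}F(\tz+s(\theta^*-\tz))=D_i^{-2}F(\tz)+sD_i^{-2}\E[\p_\theta F(\tz)]\cdot(\theta^*-\tz)+O^*(N^{-1}),
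\]
uniformly in $s$. This proves part 2.
\end{proof}

In particular, $B=(B_{ik})\in\cA$. Its leading term satisfies
\begin{equation}\label{eq:EB}
\E B\ge cI_2.
\end{equation}
Indeed, let $q(y)=\int(y_1-y_2x)^2(x+h)^{-1}\pi(dx)$. Restricting the integral to $[1,2]$ gives $q(y)\gtrsim y_2^2$. Also $Jy_1^2\le2q(y)+2y_2^2\int x\,\pi(dx)$. So $q(y)\gtrsim Jy_1^2+y_2^2$, which is \eqref{eq:EB}.

\subsection{Explicit initial estimators}\label{sec:init}

For $\iota\in\{0,1\}$, let $(\tilde a,\tilde b)$ solve the linear least-squares problem
\[
\min_{(a,b)\in\R^2}\ \sum_{j=1}^n\frac{\{X_{t_j}-X_{t_{j-1}}-h(a-bX_{t_{j-1}})\}^2}{(X_{t_{j-1}}+h)^\iota},
\]
and define
\begin{equation}\label{eq:init}
(\tilde\alpha,\tilde\beta)=-\frac{\log(1-h\tilde b)}{h\tilde b}\,(\tilde a,\tilde b),\qquad
\tilde\gamma=\frac1n\sum_{j=1}^n\frac{(X_{t_j}-\mu_{j-1}(\tilde\alpha,\tilde\beta))^2}{\sigma^2_{j-1}(\tilde\alpha,\tilde\beta,1)}.
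\end{equation}
The choice $\iota=0$ gives $\tilde\theta^{\rm U}$, as in \cite{CHM,OR97}, and $\iota=1$ gives $\tilde\theta^{\rm W}$. Weights of the form $1/(x+\text{constant})$ appear in \cite{WW90,dRdC}. Here the constant shrinks with the sampling step.

\begin{lemma}\label{lem:init}
The statistics $D(\tilde\theta^{\rm W}-\tz)$, $\sqrt T(\tilde\theta^{\rm U}-\tz)$ and $J^{-1/2}D(\tilde\theta^{\rm U}-\tz)$ belong to $\cB$.
\end{lemma}

\begin{proof}
For $\iota=1$, the normal equations give
\[
\big(D_1(\tilde a-a_0),\,D_2(\tilde b-b_0)\big)^\top=\gamma_0B^{-1}(\Delta_1',\Delta_2')^\top,
\]
which is in $\cB$ by Lemma \ref{lem:field} and \eqref{eq:EB}. For $\iota=0$, they give
\[
\sqrt T(\tilde a-a_0,\,\tilde b-b_0)^\top=\Big(\frac1T\sum_jh(zz^\top)_{j-1}\Big)^{-1}\frac1{\sqrt T}\sum_jz_{j-1}\sigma_{j-1}(\tz)\varepsilon_j.
\]
Both sums have envelope $\omega_2$, and $\pi(zz^\top)\ge cI_2$, so this is in $\cB$ too.

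The map $(a,b)\mapsto(\alpha,\beta)$ in \eqref{eq:init} is uniformly smooth near $(a_0,b_0)$, because $1-hb_0=e^{-\beta_0h}\ge c$. Moreover $\p\beta/\p a=0$, and $\p\alpha/\p b$ is $h$ times a uniformly smooth function. Since $hD_1\le D_2$, the integral form of the mean value theorem transfers both conclusions to $(\tilde\alpha,\tilde\beta)$.

Finally, $\tilde\gamma-\gamma_0=2\gamma_0^2n^{-1}\p_3\HH(\tilde\alpha,\tilde\beta,\gamma_0)$, that is,
\[
D_3(\tilde\gamma-\gamma_0)=2\gamma_0^2\Big\{\Delta_3-\sum_{i\le2}\bar\cI_n(\tilde\alpha,\tilde\beta,\gamma_0)_{3i}\,D_i(\tilde\theta-\tz)_i\Big\}.
\]
The matrix entries here are in $\cA$ by Lemmas \ref{lem:struct} and \ref{lem:field}. The right side is therefore in $\cB$ if $\iota=1$, and in $\sqrt J\,\cB$ if $\iota=0$. As $TJ\le n$, all the claims follow.
\end{proof}

\subsection{Expansion of the joint GQMLE}

\begin{lemma}\label{lem:gqmle}
The eigenvalues of $G$ and $\Sigma$ lie in $[c,C]$. The statistic $D(\tes-\tz)$ belongs to $\cB$, with linear part $G^{-1}\Delta$.
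\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:ident}
\KK(\theta)\ge c'|D(\theta-\tz)|^2\qquad(\theta\in\overline\Theta),
\end{equation}
where $c'>0$ depends on the data only through an upper bound for $|B|+|B^{-1}|$. We have $K\gtrsim(\log r)^2+d^2$ and $d^2\asymp u_1^2\{a-a_0-(b-b_0)x\}^2$. Thus
\[
\sum_jd_{j-1}^2\gtrsim D_1^2(a-a_0)^2+D_2^2(b-b_0)^2\gtrsim D_1^2(\alpha-\alpha_0)^2+D_2^2(\beta-\beta_0)^2.
\]
The second step uses $|\beta-\beta_0|\asymp|b-b_0|$, $|\alpha-\alpha_0|\lesssim|a-a_0|+h|b-b_0|$ and $hD_1\le D_2$.
By \eqref{eq:r}, $|\log r-\log(\gamma_0/\gamma)|\lesssim u_1^2|\alpha-\alpha_0|+h|\beta-\beta_0|$. Hence
\[
n(\gamma-\gamma_0)^2\lesssim\sum_j(\log r_{j-1})^2+B_{11}D_1^2(\alpha-\alpha_0)^2+D_2^2(\beta-\beta_0)^2,
\]
and \eqref{eq:ident} follows.

The same computation with expectations and \eqref{eq:EB} gives $\E\KK(\theta)\gtrsim|D(\theta-\tz)|^2$. Letting $\theta\to\tz$, we obtain $G\ge cI_3$.
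By \eqref{eq:cum}, $\kappa_3^2\le\kappa_4$. The conditional covariance matrix of $(\varepsilon_j,\varepsilon_j^2-1)$ therefore has determinant $2+\kappa_4-\kappa_3^2\ge2$. Its entries are bounded, so $\Sigma\ge cG$. The upper bounds on $G$ and $\Sigma$ follow from Lemma \ref{lem:struct}.

It is very likely that $|B|+|B^{-1}|\le C$. On this event,
\[
c|D(\tes-\tz)|^2\le\KK(\tes)\le\MM(\tes)\le|D(\tes-\tz)|\sup_\theta|D^{-1}\p_\theta\MM(\theta)|.
\]
So $D(\tes-\tz)=O^*(1)$ by Lemma \ref{lem:field}. In particular $\tes$ is very likely in $\Theta$, and then
\begin{equation}\label{eq:score}
\bar\cI_n(\tes)\,D(\tes-\tz)=\Delta.
\end{equation}
By Lemmas \ref{lem:struct} and \ref{lem:field}, $\cI_n(\tz)=G+O^*(N^{-1/2})$ and $\sup_\theta|\p_\theta\cI_n|=O^*(1)$. Hence $D(\tes-\tz)=G^{-1}\Delta+O^*(N^{-1/2})$, which shows that $\tes\in\cA$ with leading term $\tz$.
Part 2 of Lemma \ref{lem:field} now gives $\bar\cI_n(\tes)\in\cA$ with leading term $G$. A second use of \eqref{eq:score} completes the proof.
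\end{proof}

\subsection{One-step estimators and the error bound}

If $\theta^*$ is the Newton--Raphson update of $\tilde\theta$, then
\begin{equation}\label{eq:NR}
D(\theta^*-\tz)=\cI_n(\tilde\theta)^{-1}\big\{\Delta+E_nD(\tilde\theta-\tz)\big\},\qquad E_n:=\cI_n(\tilde\theta)-\bar\cI_n(\tilde\theta).
\end{equation}
By Lemma \ref{lem:init}, both initial estimators are in $\cA$ with leading term $\tz$. Hence $\cI_n(\tilde\theta)$ and $E_n$ are in $\cA$, with leading terms $G$ and $0$. It follows that $D(\tes^{\rm W}-\tz)\in\cB$, with linear part $G^{-1}\Delta$.

For $\tilde\theta=\tilde\theta^{\rm U}$ we use longer blocks, $\ell=\Lambda+J\asymp J$. Then $\sqrt{J/T}\lesssim N^{-1/2}$, and so
\[
\sqrt JE_n=\sqrt{J/T}\,\sum_{k=1}^3\sqrt T(\tilde\theta-\tz)_k\int_0^1s\,\p_k\cI_n(\tz+s(\tilde\theta-\tz))\,ds
\]
is in $\cA$ with leading term zero. Since $J^{-1/2}D(\tilde\theta^{\rm U}-\tz)\in\cB$, we get $D(\tes^{\rm U}-\tz)\in\cB$ for this $\ell$, again with linear part $G^{-1}\Delta$. We can now prove the main result.

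\begin{theorem}\label{thm:main}
There is a constant $C=C(\Theta,\Theta_0)$ such that the following hold for all $n\ge1$, $h\in(0,1]$ and $\tz\in\Theta_0$.
\begin{enumerate}
\item For $\theta^*\in\{\tes,\tes^{\rm W}\}$,
\[
\dd(S_n(\theta^*))\le C\sqrt{\frac{1+\min\{|\nu-1|^{-1},\log(1/h)\}}{T}}.
\]
\item We have $\dd(S_n(\tes^{\rm U}))\le C\sqrt{J/T}$. For $\nu\ge1$ this has the same order as the bound in part 1.
\item Suppose that $\Theta_0\subset\{2\alpha>\gamma\}$. For $\theta^*\in\{\tes,\tes^{\rm W},\tes^{\rm U},\tes^{\rm S}\}$,
\[
\dd\big(\cI(\theta^*)^{1/2}\bar D(\theta^*-\tz)\big)\le C\big(T^{-1/2}+h^{\min\{\nu-1,\,1/2\}}\big).
\]
The same holds with $\cI(\tz)$ in place of $\cI(\theta^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ell=\Lambda$ for part 1 and $\ell=\Lambda+J$ for the other parts.
In parts 1 and 2, $\theta^*\in\cA$ has leading term $\tz$. So $D^{-1}G_n(\theta^*)D^{-1}$ and $D^{-1}\Sigma_n(\theta^*)D^{-1}$ are in $\cA$, with leading terms $G$ and $\Sigma$.
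As $D$ is diagonal, $DR_n$ is the Cholesky factor of $DG_n^{-1}\Sigma_nG_n^{-1}D$. Thus $DR_n(\theta^*)\in\cA$, and its leading term $R$ satisfies $RR^\top=G^{-1}\Sigma G^{-1}$. Consequently
\[
S_n(\theta^*)=\{DR_n(\theta^*)\}^{-1}D(\theta^*-\tz)\in\cB.
\]
Its linear part $R^{-1}G^{-1}\Delta$ has covariance $I_3$, and Lemma \ref{lem:BE} applies.

In part 3 we have $J\asymp\Lambda\asymp1$. So $N\asymp T$, and we may replace $D$ by $\bar D$ in all definitions. Put $s=\min\{\nu-1,1/2\}$, which is bounded away from zero. Then
\[
\int\frac h{x(x+h)}\,\pi(dx)\lesssim h+h^s\int_0^\infty\frac{y^{s-1}}{1+y}\,dy\lesssim h^s.
\]
For $i,k\le2$ this gives $\E B_{ik}=\pi(z_iz_k/x)+O(h^s)$ and $\pi(u_iu_k\omega_1)/h=O(h^s)$. By Lemma \ref{lem:struct}, the $(i,3)$ entries of $G$ and $\Sigma$ are $O(\sqrt h)$. Their $(3,3)$ entries are $1/(2\gamma_0^2)+O(h)$, since $\kappa_4\lesssim u_1^2$. Hence
\[
|G-\cI(\tz)|+|\Sigma-\cI(\tz)|\lesssim h^s.
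\]
For the scoring estimator, with $\tilde\theta=\tilde\theta^{\rm U}$,
\[
\bar D(\tes^{\rm S}-\tz)=\cI(\tilde\theta)^{-1}\big[\Delta+\{\cI(\tilde\theta)-\bar\cI_n(\tilde\theta)\}\bar D(\tilde\theta-\tz)\big]\in\cB.
\]
For all four estimators, the linear part of $\bar D(\theta^*-\tz)$ is therefore $\cI(\tz)^{-1}\Delta$ up to $O(h^s)$ in $L^2$.
The statistics in part 3 thus belong to $\cB$, with linear parts of covariance $V=I_3+O(h^s)$. We may assume that $h^s$ is small.
Apply Lemma \ref{lem:BE} after multiplying by $V^{-1/2}$, and note that $N_3(0,V)$ is within $O(h^s)$ of $N_3(0,I_3)$ in total variation.
\end{proof}

\begin{corollary}
Fix $\tz\in\Theta$ and a high-frequency scheme. If $\nu>1$, each of the four estimators satisfies $\bar D(\theta^*-\tes)=o_p(1)$ and $\bar D(\theta^*-\tz)\Rightarrow N_3(0,\cI(\tz)^{-1})$.
If $\nu<1$, or if $\nu=1$ and $T/L\to\infty$, then for $\theta^*\in\{\tes,\tes^{\rm W}\}$,
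\[
\diag(\varrho_n,\sqrt T,\sqrt n)(\theta^*-\tz)\Rightarrow N_3\big(0,\diag(v,\,2\beta_0/\nu,\,2\gamma_0^2)\big).
\]
Here $\varrho_n=\sqrt{TL}$ and $v=\gamma_0^2/(2\beta_0)$ for $\nu=1$, while for $\nu<1$
\[
\varrho_n=\sqrt{nh^\nu},\qquad v=\frac{\gamma_0^2\,\nu(6-3\nu-\nu^2)}{4(1+\nu)\Gamma(1-\nu)}\Big(\frac2{\beta_0\nu}\Big)^\nu.
\]
\end{corollary}

\begin{proof}
The case $\nu>1$ is contained in the preceding proof. Let $\nu\le1$. Then $D(\theta^*-\tz)=G^{-1}\Delta+o_p(1)$, and $\Sigma^{-1/2}\Delta\Rightarrow N_3(0,I_3)$ by Lemma \ref{lem:BE}.
Since $J\to\infty$ and $hJ\to0$, we have $D_2=o(D_1)$ and $D_1=o(D_3)$. By Lemma \ref{lem:struct}, the off-diagonal entries of $G$ and $\Sigma$ tend to zero, and their last two diagonal entries tend to $\nu/(2\beta_0)$ and $1/(2\gamma_0^2)$.

If $\nu=1$, then $J\sim2\beta_0L/\gamma_0$ and $\pi(u_1^2\omega_1)=O(h)$. So $G_{11}$ and $\Sigma_{11}$ tend to $1/\gamma_0$.

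If $\nu<1$, put $y=\sigma^2/c_h^2$ at $\tz$. Under $\pi$, the variable $(y-\nu)/2$ is gamma with shape $\nu$ and rate $e^{\beta_0h}-1$. By dominated convergence,
\[
M_k:=\pi(y^{-k})\sim(\beta_0h\nu/2)^\nu\,\nu^{-k}\,\Gamma(k-\nu)/\Gamma(k)\qquad(k\ge1).
\]
We have $\vp_1=2/(\gamma_0\sqrt y)$, $\vq_1=1/(\gamma_0y)$, $\kappa_3=(3y-\nu)y^{-3/2}$ and $\kappa_4=6(2y-\nu)y^{-2}$. Hence
\begin{align*}
\frac{\gamma_0^2D_1^2}{4n}G_{11}&=M_1+\tfrac12M_2\sim\frac{1+\nu}{2\nu}M_1,\\
\frac{\gamma_0^2D_1^2}{4n}\Sigma_{11}&=M_1+\tfrac72M_2+(3-\nu)M_3-\tfrac32\nu M_4\sim\frac{(1+\nu)(6-3\nu-\nu^2)}{4\nu^2}M_1.
\end{align*}
In both cases $\varrho_n^2\Sigma_{11}/(D_1G_{11})^2\to v$.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item The Wald ellipsoid built from $\tes^{\rm W}$ and $R_n(\tes^{\rm W})$ needs neither numerical optimization nor knowledge of the sign of $\nu-1$. Its coverage error is at most $C\sqrt{(1+L)/T}$ on all of $\Theta_0$.
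\item For $\nu>1$, the limiting covariance of the drift estimators equals the lower bound of \cite{Ning26}, which was derived for known $\gamma$ and a fixed initial value. We make no efficiency claim for $\nu\le1$.
\item The next section shows that part 1 of Theorem \ref{thm:main} is sharp. We do not claim this for part 2, or for the power of $h$ in part 3.
\end{enumerate}
\end{remark}

\section{Sharpness of the bound}\label{sec:sharp}

In this section $\tz\in\Theta$ and a high-frequency scheme are fixed, and constants may depend on both.

\begin{theorem}\label{thm:lower}
For $\theta^*\in\{\tes,\tes^{\rm W}\}$ and all large $n$,
\[
\dd(S_n(\theta^*))\asymp
\begin{cases}T^{-1/2},&\nu\ne1,\\[2pt] \min\{1,\sqrt{L/T}\},&\nu=1.\end{cases}
\]
At $\nu=1$, we have $S_n(\theta^*)\Rightarrow N_3(0,I_3)$ if and only if $T/\log n\to\infty$.
\end{theorem}

The upper bound is Theorem \ref{thm:main}. For the lower bound take $\ell=\Lambda$. By passing to subsequences, it suffices to treat the case $N\to\infty$ and the case of bounded $N$. In the second case we show that the first coordinate of $S_n(\theta^*)$ is not asymptotically standard normal. Since $\log n=L+\log T$, this also proves the last assertion.

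\subsection{A growing number of blocks}

Suppose that $N\to\infty$. Let $i=2$ if $\nu\ne1$, and $i=1$ if $\nu=1$. By Lemma \ref{lem:BE}, it is enough to show that the expansion of $S_n(\theta^*)$ satisfies $\liminf|\E Q_i(Z^\circ)|>0$.

For normalized sums, write $[Z]=\|Y_1\|_2$, and let $\langle Z,Z'\rangle$ be the long-run covariance. By \eqref{eq:gap}, $|\langle Z,Z'\rangle|\lesssim[Z][Z']$.
For members of $\cA$, write $A\approx A'$ if their expansions satisfy $|A_0-A_0'|+[Z-Z']\to0$. Smooth maps preserve this relation.

Let $F$ be a field with an envelope $\omega\lesssim\omega_k\wedge\omega_l$ such that $n\pi(\omega)=o(D_kD_l)$. The variable $N(D_kD_l)^{-1}\sum_{j\le m}\omega(X_{t_{j-1}})$ tends to zero in $L^1$. It is bounded in $L^4$ by \eqref{eq:block}, so it tends to zero in $L^2$.
The proof of Lemma \ref{lem:field} then gives $F/(D_kD_l)\approx0$ for all the evaluations and averages considered there. This observation applies to:
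\begin{itemize}
\item the $(1,3)$ and $(2,3)$ entries in Lemma \ref{lem:struct}, because $hJ\to0$;
\item the remainders with envelope $u_ku_l\omega_1$ in that lemma, except for $k=l=1$ when $\nu<1$;
\item $D_1D_2B_{12}$ when $\nu\le1$, because $J\to\infty$.
\end{itemize}
For the second item with $k=l=1$, note that $\pi(u_1^4)/h$ tends to zero if $\nu>1$ and is $O(1)=o(J)$ if $\nu=1$. Also, the $\gamma$-coordinates of $\theta^*$ and $\tilde\theta^{\rm W}$ are $\approx\gamma_0$, since $N/n\to0$.

Now let $A$ be one of $D^{-1}G_nD^{-1}$, $D^{-1}\Sigma_nD^{-1}$, $\cI_n$, $\bar\cI_n$, evaluated at $\theta^*$ or $\tilde\theta^{\rm W}$. We have shown that
\begin{equation}\label{eq:approx}
A\approx\diag(B/\gamma_0,A_{33})\quad(\nu\ge1),\qquad A\approx\diag(A_{11},B_{22}/\gamma_0,A_{33})\quad(\nu\le1).
\end{equation}
By \eqref{eq:score} and \eqref{eq:NR}, $S_n(\theta^*)=M\{\Delta+E_nD(\tilde\theta^{\rm W}-\tz)\}$. Here $M$ is $\{DR_n(\theta^*)\}^{-1}$ times $\bar\cI_n(\tes)^{-1}$ or $\cI_n(\tilde\theta^{\rm W})^{-1}$, and we read $E_n=0$ for the GQMLE.

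If $\nu\le1$, then $M$ is $\approx$ a diagonal matrix by \eqref{eq:approx}. If $\nu>1$, it is $\approx$ a block diagonal matrix whose drift block is the transposed Cholesky factor of $\gamma_0B^{-1}$. The second row of that block is $(0,\sqrt{\gamma_0/B_{22}})$. In every case,
\[
M_{ii}\approx\sqrt{\gamma_0/B_{ii}},\qquad M_{ik}\approx0\quad(k\ne i).
\]
Row $i$ of $E_n$ is $\approx0$ by \eqref{eq:approx}, and hence so is row $i$ of $ME_n$. Lemma \ref{lem:struct} also gives $[\Delta_i-\Delta_i']\to0$. Expanding $B_{ii}^{-1/2}$, we conclude that
\begin{equation}\label{eq:bias}
\E Q_i(Z^\circ)=-\tfrac12\sqrt{\gamma_0}\,(\E B_{ii})^{-3/2}\big\langle\sqrt N(B_{ii}-\E B_{ii}),\Delta_i'\big\rangle+o(1).
\end{equation}

Let $f_1(x)=(x+h)^{-1}$, $f_2(x)=x$, and $U_i=h\sum_{k\ge0}(P_{kh}f_i-\pi f_i)$. Since $\Delta_i'$ is a martingale and $x^2/(x+h)=x+O(h)$, the long-run covariance in \eqref{eq:bias} equals
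\begin{equation}\label{eq:lrc}
\frac{n\sqrt N}{\gamma_0D_i^3}\int\frac{z_i(x)}{x+h}\cov_x\big(U_i(X_h),X_h\big)\,\pi(dx)+o(1).
\end{equation}

If $\nu\ne1$, then $N\asymp T$ and $U_2(x)=x/b_0+\text{constant}$. The integral equals $-b_0^{-1}\pi(x\sigma^2/(x+h))$, whose modulus is of order $h$. So \eqref{eq:lrc} stays away from zero.

Let $\nu=1$. By \eqref{eq:laplace},
\[
-\p_yP_sf_1(y)=\int_0^\infty\frac{\lambda e^{-\beta_0s}}{(1+c_s\lambda)^2}\exp\Big(-\lambda h-\frac{\lambda e^{-\beta_0s}y}{1+c_s\lambda}\Big)d\lambda>0.
\]
So $U_1$ is decreasing, and the covariance in \eqref{eq:lrc} is nonpositive.
Take $\sqrt h\le x\le1$, $y\in[x/2,2x]$ and $s\in[x,2x]$. The range $1/x\le\lambda\le1/h$ contributes at least $cx^{-2}\log(x/h)\ge cL/(2x^2)$ to the last integral.
Summing over $s=kh\in[x,2x]$, we find that $U_1$ decreases with slope at least $cL/x$ on $[x/2,2x]$. With $X_h'$ an independent copy of $X_h$ started at $x$,
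\[
-\cov_x\big(U_1(X_h),X_h\big)\gtrsim\frac Lx\,\E_x\big[(X_h-X_h')^2;\ X_h,X_h'\in[x/2,2x]\big]\gtrsim Lh.
\]
The last step uses $\sigma^2\asymp hx=o(x^2)$, $\mu-x=o(x)$ and the bounded fourth moment of $\varepsilon_1$.
The integral in \eqref{eq:lrc} thus has modulus $\gtrsim Lh\int_{\sqrt h}^1dx/x\asymp hL^2$. As $N\asymp T/L$ and $D_1^2\asymp TL$, the factor in front is of order $1/(hL^2)$. Again \eqref{eq:lrc} stays away from zero, which settles the case $N\to\infty$.

\subsection{A bounded number of blocks}

If $N$ is bounded, then $\nu=1$ and $T\lesssim L$. We use the Brownian time change that underlies the continuous-time theory at $\nu=1$; compare \cite{BK13}. By It\^o's formula, there is a Brownian motion $\mathsf W$ such that
\begin{equation}\label{eq:log}
\log X_t=\log X_0-\beta_0t+\mathsf W(\tau_t),\qquad \tau_t=\gamma_0\int_0^t\frac{ds}{X_s}.
\end{equation}
Let $H_y$ be the first passage time of $\mathsf W$ at $y$. Stationarity and $\E\sup_{t\le T}X_t\lesssim T$ give $\mathsf W(\tau_T)=\beta_0T+O_p(1)$ and $\sup_{s\le\tau_T}\mathsf W(s)\le\beta_0T+o_p(T)$.
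So, for each small $\delta>0$, $H_{(\beta_0-\delta)T}\le\tau_T\le H_{(\beta_0+\delta)T}$ with probability tending to one. By scaling,
\[
\tau_T=H_{\beta_0T}+o_p(T^2).
\]

Let $\epsilon=1/100$ and $\mathcal E=\{h^\epsilon\le X_t\le h^{-\epsilon}\text{ for all }t\le T\}$. In this subsection we redefine $D_1:=T$, and with it $B$, $\Delta$, $\Delta'$ and $\cI_n$. Then $D_2=o(D_1)$, $D_1=o(D_3)$ and $hD_1\le D_2$. The stochastic orders up to \eqref{eq:S1} are meant on $\mathcal E$.

We have $X_{t_j}-\mu_{j-1}(\tz)=\int_{t_{j-1}}^{t_j}e^{-\beta_0(t_j-s)}\sqrt{\gamma_0X_s}\,dw_s$ and $\|X_s-X_{t_{j-1}}\|_2\lesssim\sqrt h$ for $s\in[t_{j-1},t_j]$. Stop $X$ when it leaves $[h^\epsilon,h^{-\epsilon}]$.
The Riemann sum $\gamma_0T^2B_{11}$ then differs from $\tau_T$ by $O_p(Th^{1/2-2\epsilon})$. The difference $\gamma_0T\Delta_1'-\mathsf W(\tau_T)$ is a stochastic integral with bracket $O_p(Th^{1-5\epsilon})$. Also $\sum_j(u_1^2\omega_1)_{j-1}\lesssim Th^{1-2\epsilon}\to0$, so $\Delta_1-\Delta_1'=o_p(1)$. Therefore
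\[
\gamma_0B_{11}=\tau_T/T^2+o_p(1),\qquad \Delta_1=\beta_0/\gamma_0+o_p(1).
\]
As $B_{12}\to0$ and $B_{22}\to\alpha_0/\beta_0$ in probability, both $B$ and $B^{-1}$ are $O_p(1)$.

In particular, $\sum_j(\omega_k)_{j-1}=O_p(D_k^2)$ for each $k$. Stop each sum before this predictable quantity exceeds a large multiple of $D_k^2$. The proof of Lemma \ref{lem:field} then gives its supremum bounds with $O_p$ in place of $O^*$.
Inequality \eqref{eq:ident} and the identities in the proof of Lemma \ref{lem:init} now give $D(\tes-\tz)=O_p(1)$ and $D(\tilde\theta^{\rm W}-\tz)=O_p(1)$.

Evaluate the four matrices of \eqref{eq:approx} at any consistent estimator. By Lemma \ref{lem:struct}, each of them equals
$\diag(B_{11}/\gamma_0,\,1/(2\beta_0),\,1/(2\gamma_0^2))+o_p(1)$. By \eqref{eq:score} and \eqref{eq:NR}, the first coordinate of $S_n(\theta^*)$ is thus
\begin{equation}\label{eq:S1}
S_{n,1}=\sqrt{\gamma_0/B_{11}}\,\Delta_1+o_p(1)=\beta_0T/\sqrt{H_{\beta_0T}}+o_p(1)\qquad\text{on }\mathcal E.
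\end{equation}
The main term has the law of $|N(0,1)|$. It remains to show that $\mathcal E$ carries most of its upper tail.

Choose $\kappa>0$ with $h^\epsilon\le e^{-2\kappa T}$. The event $\sup_{t\le T}X_t>h^{-\epsilon}$ has vanishing probability.
Place in $[0,T]$ a grid with a fixed number of points and spacing at most $\kappa T/(2\beta_0)$. On this grid $\log X=O_p(1)$.
If $X_t<h^\epsilon$, compare \eqref{eq:log} at $t$ and at the preceding grid point. Outside an event of vanishing probability, $\mathsf W$ must then fall by $\kappa T$ from an earlier value before time $\tau_T$.

Fix $x>0$ and put $s=\beta_0^2/x^2$. By \eqref{eq:S1} and scaling,
\[
\liminf\pr(S_{n,1}>x)\ge\pr(H_{\beta_0}\le s)-\pr\big(H_{\beta_0}\le s,\ \mathsf W\text{ falls by }\kappa\text{ within }[0,2s]\big).
\]
The first term is $2(1-\Phi(x))$, where $\Phi$ is the standard normal distribution function.
For the second, change the measure so that $\mathsf W$ has drift $\beta_0/s$ up to time $H_{\beta_0}\wedge s$. On $\{H_{\beta_0}\le s\}$, the density of the old measure with respect to the new one is at most $e^{-x^2/2}$.
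The drift is nonnegative, so a fall by $\kappa$ forces the new Brownian motion to leave $(-\kappa/2,\kappa/2)$ by time $2s$. This has probability at most $2e^{-\kappa^2/(16s)}$. Hence
\[
\liminf\pr(S_{n,1}>x)\ge2(1-\Phi(x))-2\exp\Big(-\frac{x^2}2-\frac{\kappa^2x^2}{16\beta_0^2}\Big),
\]
which exceeds $1-\Phi(x)$ for large $x$. So $S_{n,1}$ is not asymptotically standard normal, and $\liminf\dd(S_n(\theta^*))>0$. This completes the proof of Theorem \ref{thm:lower}. \qed

\begin{thebibliography}{99}\small

\bibitem{AP26} D. Amengual and L. Puig-Codina. A Bayesian analysis of the Cox--Ingersoll--Ross model. Working Paper 2640, Banco de Espa\~na, 2026.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BK13} M. Ben Alaya and A. Kebaier. Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions. \emph{Stoch. Anal. Appl.} 31 (2013), 552--573.

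\bibitem{BKT20} M. Ben Alaya, A. Kebaier and N. K. Tran. Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations. \emph{Scand. J. Stat.} 47 (2020), 1401--1464.

\bibitem{BG78} R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6 (1978), 434--451.

\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem{CJ78} H. Callaert and P. Janssen. The Berry--Esseen theorem for $U$-statistics. \emph{Ann. Statist.} 6 (1978), 417--421.

\bibitem{CHM} Y. Cheng, N. Hufnagel and H. Masuda. Estimation of ergodic square-root diffusion under high-frequency sampling. \emph{Econom. Stat.} 32 (2024), 73--87. arXiv:2103.15457.

\bibitem{CDMR24} O. Chernova, O. Dehtiar, Y. Mishura and K. Ralchenko. Rate of convergence of discretized drift parameters estimators in the Cox--Ingersoll--Ross model. \emph{Comm. Statist. Theory Methods} 53 (2024), 4857--4879.

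\bibitem{CIR85} J. C. Cox, J. E. Ingersoll and S. A. Ross. A theory of the term structure of interest rates. \emph{Econometrica} 53 (1985), 385--407.

\bibitem{dRdC} M. du Roy de Chaumaray. Weighted least squares estimation for the subcritical Heston process. arXiv:1509.09167.

\bibitem{FHL12} D. Ferr\'e, L. Herv\'e and J. Ledoux. Limit theorems for stationary Markov processes with $L^2$-spectral gap. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48 (2012), 396--423.

\bibitem{FP99} P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process. \emph{Stochastic Process. Appl.} 79 (1999), 117--134.

\bibitem{HLP12} L. Herv\'e, J. Ledoux and V. Patilea. A uniform Berry--Esseen theorem on $M$-estimators for geometrically ergodic Markov chains. \emph{Bernoulli} 18 (2012), 703--734.

\bibitem{Ning26} B. Ning. Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479, 2026.

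\bibitem{Ove98} L. Overbeck. Estimation for continuous branching processes. \emph{Scand. J. Stat.} 25 (1998), 111--126.

\bibitem{OR97} L. Overbeck and T. Ryd\'en. Estimation in the Cox--Ingersoll--Ross model. \emph{Econometric Theory} 13 (1997), 430--461.

\bibitem{PR25} O. Prykhodko and K. Ralchenko. Discretization and asymptotic normality of drift parameters estimator in the Cox--Ingersoll--Ross model. \emph{Austrian J. Stat.} 54 (2025), 82--99.

\bibitem{WW90} C. Z. Wei and J. Winnicki. Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18 (1990), 1757--1773.

\bibitem{Yos11} N. Yoshida. Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63 (2011), 431--479.

\end{thebibliography}

\end{document}
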